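# Bid-Monotone Rounding Within the LP Support Has No Constant Approximation Ratio in Secondary Spectrum Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sun et al. proposed to obtain deterministic truthful spectrum auctions with ratio $1-1/e$ by solving a linear program (LP) and derandomizing its rounding in a bid-monotone way. We prove that this approach cannot give any constant ratio. Consider a deterministic or universally truthful mechanism that puts a request on a channel only when an optimal LP solution puts positive mass there. With $n$ point requests, its ratio is at most $n^{-\Omega(1)}$, even on markets where the LP is almost exact. Ratio $1/n$ is achievable. For requests with possibly disconnected areas, no constant ratio is possible even if only the winners, and not their channels, must come from the LP support and all bids are powers of two. The bounds need no complexity assumption. They concern mechanisms tied to the LP optimum, not all polynomial-time mechanisms.

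## I. Introduction

A secondary spectrum auction has two tasks. It must pack requests into channels that are reused across space and time, and it must give buyers no reason to misreport. Linear programming is the usual tool for the first task. For a deterministic auction, the second requires a *bid-monotone* allocation: a winner who raises its bid must still win.

Sun et al. [1] set out to combine the two. They solve an LP, round it at random, and derandomize by conditional expectations, aiming at ratio $1-1/e$. They leave open whether the resulting algorithm, DCA, is monotone. They then give a revision, MDCA, which they state to be monotone with the same ratio. Their last mechanism, CATE, follows Lavi and Swamy [2] and is truthful only in expectation.

We ask how good a monotone rounding can be. We call an allocation rule a *rounding* if it stays inside the support of an optimal LP solution. Ordinary randomized rounding, its derandomizations, and convex decompositions of the LP optimum all have this property. To our knowledge, the only earlier obstruction of this kind is an example of Minooei and Swamy [3], which concerns threshold rounding for multi-parameter vertex cover.

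Our results are as follows.

1. In the Point model there are markets of size $k^{O(1)}$ whose LP support contains an almost optimal allocation with $k$ valuable winners. On average, a monotone rounding earns the value of at most three of them (Theorem 1).
2. The same bound holds, with rectangular areas, for the particular program printed in [1]. So MDCA, as given by its pseudocode, cannot be both monotone and a constant-factor approximation (Theorem 2).
3. In the Area model with disconnected areas, a constant ratio remains impossible if the mechanism may ignore the LP's choice of channels and may first round bids to powers of two. In fact, no universally truthful mechanism serves every request with a constant fraction of its LP mass (Theorem 3).
4. A deterministic monotone rounding with ratio $1/n$ exists in every market (Theorem 4). Hence the best ratio of a monotone rounding in the Point model is $n^{-\Theta(1)}$.

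The obstruction is a hat-guessing game. Monotonicity commits a mechanism to a winner along a whole ray of bids. The LP must increase that winner's mass along the ray, but it may rearrange everything else. We make it rearrange so often that two commitments almost always collide.

Section II gives the model, and Section III shows how to steer the LP optimum. Section IV proves the four theorems. Section V reviews related work, and Section VI concludes.

## II. Preliminaries

### A. Spectrum Auction Model

We use the model of [1], with $n$ requests and $m$ channels. Request $i$ has a fixed time interval, a bid $b_i>0$, and either a location (*Point model*) or an area (*Area model*). Channel $j$ has an interference radius and a license area, which may have several pieces. A request is *eligible* for a channel if its location or area lies in the license area.

Two requests conflict if their intervals overlap and they interfere in space. In the Point model this means that their distance is below twice the radius. In the Area model it means that their areas meet. Let $G_j$ be the conflict graph on the requests eligible for channel $j$.

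An allocation gives each channel $j$ an independent set of $G_j$ and each request at most one channel. Its *social efficiency* is the sum of the winning bids, and $\mathrm{OPT}(b)$ is the maximum. A *market* consists of all data other than the bids. We take the market to be public, which only strengthens lower bounds.

### B. Problem Formulation

Let $\mathrm{STAB}(G)$ be the convex hull of the independent sets of $G$. The configuration relaxation is

$$
\Phi(b)=\max\Big\{\sum_i b_iy_i:\ y_i=\sum_j x_{ij}\le 1\ \ \forall i,\quad (x_{ij})_i\in \mathrm{STAB}(G_j)\ \ \forall j\Big\},\tag{LP}
$$

where $x_{ij}=0$ for ineligible pairs. If $G_j$ is an interval graph, its constraint says that the mass on channel $j$ is at most 1 in each time slice. The program printed in [1] is different, and we treat it in Section IV-B.

A deterministic truthful mechanism has a monotone allocation rule [4]. A *universally truthful* mechanism is a distribution over deterministic truthful ones.

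**Definition.** A deterministic rule is a *rounding* if, for every $b$, there is an optimal solution $x$ of (LP) such that the rule assigns $i$ to $j$ only when $x_{ij}>0$. A universally truthful rounding is a distribution over monotone roundings.

Truthfulness in expectation is compatible with a constant ratio. Sampling one independent set per channel covers request $i$ with probability $1-\prod_j(1-x_{ij})\ge(1-1/e)y_i$ [5]. Thinning this to exactly $(1-1/e)y_i$ and charging scaled VCG prices is truthful in expectation [2].

Our lower bounds give a distribution over bid vectors on which every deterministic monotone rule in question does badly. By averaging, every mixture of such rules does equally badly on some bid vector.

## III. A Framework for Steering the LP Optimum

Both constructions start from a *core* market. We add requests of negligible total value whose only role is to break ties in (LP).

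Let $X$ be the feasible region of (LP) for the core market. Put $\mu(x)=\sum_{i,j}x_{ij}$ and $\kappa=\max_X\mu$. Let $Q\subseteq[0,1]^A$ be a nonempty polytope cut out of the cube by linear equations with integer coefficients.

A *probe* $\pi=(j,K,a)$ consists of a core channel $j$, a clique $K$ of $G_j$, and a coordinate $a\in A$. We write $x(\pi)=\sum_{i\in K}x_{ij}$. We need a set $\Pi$ of probes with the following property.

> $(*)$ For every $u\in Q$, exactly one $x\in X$ satisfies $\mu(x)=\kappa$ and $x(\pi)\le u_a$ for all $\pi=(j,K,a)\in\Pi$.

Denote this point by $\xi(u)$. The next lemma specifies only eligibility and conflicts. Each application supplies the geometry.

**Lemma 1.** *Assume $(*)$. Let $c\in\mathbb Z^A$, and let $\mathcal D$ be a finite set of nonnegative integer vectors indexed by the core requests. One can add auxiliary channels and requests, with fixed positive integer bids, so that the following holds for all sufficiently large $M$ and all $\delta\in\mathcal D$. If each core request $i$ bids $M+\delta_i$, then every optimal solution of (LP) has core part $\xi(u)$ for some $u$ that maximizes*

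$$\sum_{i,j}\delta_i\,\xi_{ij}(u)+c\cdot u\tag{1}$$

*over $Q$. The number of additions is polynomial in $|A|$, $|\Pi|$, the number of equations, and their largest absolute coefficient, counting constant terms.*

*Proof.* We first simplify the equations. Introduce a variable $u_0$ with the equation $u_0=1$, and use it to make the other equations homogeneous. Let $H$ bound the sum of the absolute coefficients in any equation. For each variable $u_a$, including $u_0$, introduce $H$ *parts* that are required to be equal and to sum to $u_a$. After division by $H$, each original equation equates two sums of distinct parts, each sum at most 1.

Every equation other than $u_0=1$ now has the form $u(e)=u(e')$. Here $e,e'$ are sets of variables and $u(e)=\sum_{a\in e}u_a\le1$. Replace it by $u(e)+s=1$ and $u(e')+s=1$, with a new variable $s\ge0$. We obtain a system

$$u\ge0,\qquad u(e)=1\quad(e\in E),$$

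whose solution set projects onto $Q$. Each variable $a$ occurs in $d_a\ge1$ equations. Put $c_a=0$ for the new variables.

Now add the following.

- For each variable $a$, add a channel $s_a$ and a *guard* $g_a$ that is eligible only for $s_a$.
- For each $e\in E$, add a *checker* that is eligible for the channels $s_a$ with $a\in e$.
- For each probe $\pi=(j,K,a)$, add a checker that is eligible for $j$ and $s_a$. On channel $j$ it conflicts exactly with $K$.

Checkers do not conflict with one another. Guard $g_a$ conflicts with every checker eligible for $s_a$.

For a feasible solution, define $u_a=1-x_{g_a,s_a}$. A checker can take any mass up to $u_a$ on channel $s_a$. The checker of $\pi$ can take any mass up to $1-x(\pi)$ on channel $j$. Indeed, a random independent set misses a clique with probability one minus the clique's mass, and a checker can be added exactly when its neighboring clique is missed.

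Write $y_e$ and $y_\pi$ for the total masses of the checkers, and consider

$$f_0=\mu(x^{\rm core})+\sum_a d_a\,x_{g_a,s_a}+2\sum_{e}y_e+\sum_\pi y_\pi .$$

We have $\sum_a d_ax_{g_a,s_a}=\sum_e(|e|-u(e))$ and $y_e\le\min\{1,u(e)\}$. Therefore

$$f_0\le\kappa+\sum_e\big(|e|+1-|u(e)-1|\big)+|\Pi|.$$

Suppose $f_0$ equals $\kappa+\sum_e(|e|+1)+|\Pi|$. Then $\mu(x^{\rm core})=\kappa$, the vector $u$ solves the system, and every $y_\pi=1$. The last condition forces $x(\pi)\le u_a$, so $x^{\rm core}=\xi(u)$. Conversely, every solution $u$ of the system extends to a feasible point with this value of $f_0$. Let $\mathcal F$ be the face of the feasible region on which $f_0$ is maximal.

For a large integer $\Theta$, let $g_a$ bid $\Theta d_a-c_a$, let the equation checkers bid $2\Theta$, and let the probe checkers bid $\Theta$. Up to an additive constant, the objective of (LP) is

$$\Theta f_0+\Big(\sum_{i\text{ core}}\delta_iy_i+c\cdot u\Big)+(M-\Theta)\,\mu(x^{\rm core}).$$

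The feasible region has finitely many vertices, and $\mathcal D$ is finite. So for large $\Theta$, the maximizers of the first two terms together are exactly the maximizers of (1) on $\mathcal F$. These points also maximize $\mu$. For $M\ge\Theta$, the last term therefore does not change the set of maximizers. ∎

## IV. Limits of Bid-Monotone Rounding

### A. The Point Model

Fix $k\ge2$. The core has $k$ channels and $2k+1$ requests. All core requests are eligible for all core channels and conflict pairwise, so $\kappa=k$. Request $2k+1$ will absorb leftover capacity.

**1) The target solutions.** Choose a prime $q$ with $8k^2\le q\le16k^2$, and put $\Lambda=8kq^2$. Divide the *levels* $1,\dots,\Lambda$ into $8k$ blocks of $q^2$ consecutive levels. Let $\gamma$ map levels to $\mathbb F_q^2$, bijectively on each block. For a level vector $z\in[\Lambda]^{2k}$, define

$$h(z)=\sum_{i=1}^{2k}\gamma(z_i).$$

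Give each pair $\{i,i'\}\subseteq[2k]$ its own value $\alpha_{ii'}\in\mathbb F_q$. For each $h=(h_1,h_2)$, choose a two-to-one map $\sigma_h:[2k]\to[k]$ such that

$$h_2-h_1^2=\alpha_{ii'}\ \Longrightarrow\ \sigma_h(i)=\sigma_h(i').\tag{2}$$

Let $w(t)=\frac12-\frac{\Lambda-t}{2k\Lambda}$. In the target solution $x^z$, request $i\le2k$ has mass $w(z_i)$ on channel $\sigma_{h(z)}(i)$ and none elsewhere. Request $2k+1$ fills every channel up to 1. It needs less than $1/k$ per channel, so $x^z\in X$ and $\mu(x^z)=k$.

**2) Steering to the targets.** Form a layered directed graph with nodes $(h,i,s)$, where $h,s\in\mathbb F_q^2$ and $0\le i\le2k$. For each level $t$, there is an arc from $(h,i-1,s)$ to $(h,i,s+\gamma(t))$, labeled $(h,i,t)$. The sources are the nodes $(h,0,0)$ and the sinks are the nodes $(h,2k,h)$. Delete all arcs that lie on no source–sink path.

Source–sink paths correspond bijectively to level vectors, and the path of $z$ has $h=h(z)$. Unit flows are the convex combinations of these paths.

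Let $Q$ consist of a unit flow $f$ together with the coordinates, for $i\le2k$ and $j\le k$,

$$P_{ij}=\sum_{\substack{e\text{ labeled }(h,i',t)\\ i'\le i,\ \sigma_h(i')=j}}w(t)f_e,\qquad \bar P_{ij}=1-P_{ij}.$$

On the path of $z$ we have $P_{ij}=\sum_{i'\le i}x^z_{i'j}$. After clearing the denominator $2k\Lambda$, the number of equations and their coefficients are $k^{O(1)}$.

Use the probes $(j,\{1,\dots,i\},P_{ij})$ and $(j,\{i+1,\dots,2k+1\},\bar P_{ij})$. If $\mu(x)=k$, then every channel is full. Both probe inequalities are then tight, and they determine $x$. Thus $(*)$ holds, and $\xi$ is the affine map that sends the path of $z$ to $x^z$.

Give an arc with level $t$ the coefficient $c_e=-t^2$, and give the other coordinates coefficient zero. For a level vector $z$, put $\delta^z_i=4k\Lambda z_i$ for $i\le 2k$ and $\delta^z_{2k+1}=0$. Up to a term independent of $z'$, the value of (1) on the path of $z'$ is

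$$\sum_i(2z_iz_i'-z_i'^2)=\|z\|^2-\|z-z'\|^2.$$

Its unique maximizer is $z'=z$.

Apply Lemma 1 and call the resulting bid vector $b^z$. Every optimal solution at $b^z$ has core part $x^z$. Choose $M$ so large that the auxiliary bids and the entries of $\delta^z$ sum to at most $M/2$, for every $z$.

**3) The geometry.** Put the requests at distinct points of a circle so small that all of them interfere in space. Let each license area be a slightly thickened convex hull of the eligible points. It contains no other request.

Core request $i$ asks for the interval $[i,i+2k+1]$, and each guard asks for $[0,4k+3]$. The checkers ask for pairwise disjoint short intervals, placed as follows:

- inside $(0,1)$ for an equation;
- inside $(i,i+1)$ for a probe with clique $\{1,\dots,i\}$;
- inside $(i+2k+1,i+2k+2)$ for a probe with clique $\{i+1,\dots,2k+1\}$.

This gives exactly the conflict graphs required by Lemma 1.

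**4) The bound.** We use a standard incidence estimate [6], and include its proof.

**Lemma 2.** *Let $F,F'\subseteq\mathbb F_q^2$, $s\in\mathbb F_q^2$ and $\alpha\in\mathbb F_q$. If no $h\in F+F'+s$ satisfies $h_2-h_1^2=\alpha$, then $|F||F'|\le q^3$.*

*Proof.* We may assume $s=0$ and $F\neq\emptyset$. Map $(a,b)\in F$ to the point $(a,b-a^2)$. Map $(a',b')\in F'$ to the line with slope $2a'$ and intercept $\alpha+a'^2-b'$. Both maps are injective because $q$ is odd. The point lies on the line exactly when $(b+b')-(a+a')^2=\alpha$, so the $|F'|$ lines miss all $|F|$ points.

Take a uniformly random nonvertical line. It contains a given point with probability $1/q$, and two given points with probability at most $1/q^2$. The number of our points on it thus has mean $|F|/q$ and variance at most $|F|/q$. Chebyshev's inequality gives $|F'|/q^2\le q/|F|$. ∎

**Theorem 1.** *For every $k\ge2$, the Point-model market above has $k^{O(1)}$ requests and channels, and the following hold.*

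1. *For every $z$, we have $\Phi(b^z)\le(k+\frac12)M$, and the support of every optimal solution contains an allocation of efficiency at least $kM$.*
2. *For uniformly random $z$, every monotone rounding has expected efficiency at most $3M$.*

*Hence every deterministic or universally truthful rounding has ratio at most $3/k=n^{-\Omega(1)}$.*

*Proof.* The core mass is at most $k$, which gives the bound on $\Phi$. Choosing one request from $\sigma_{h(z)}^{-1}(j)$ for each channel $j$ gives the allocation in part 1.

Fix a monotone rounding. Call request $i\le2k$ *safe* at $z$ if it wins when $z_i$ is replaced by the lowest level of its block. A safe request wins at $z$. Given the other levels, the winning levels of $i$ form an upper interval. So the levels at which $i$ wins without being safe lie in a single block. The expected number of such winners is at most $2k/(8k)=1/4$.

Now fix $i\ne i'$ in $[2k]$. Condition on all other levels and on the blocks of $z_i$ and $z_{i'}$. Then $\gamma(z_i)$ and $\gamma(z_{i'})$ are independent and uniform. Whether a request is safe does not depend on its own position within its block. Hence there are sets $F,F'$ such that

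$$i'\text{ is safe}\iff\gamma(z_i)\in F,\qquad i\text{ is safe}\iff\gamma(z_{i'})\in F'.$$

On $F\times F'$ both requests win. A rounding must put them on channels $\sigma_{h(z)}(i)$ and $\sigma_{h(z)}(i')$, so these channels differ. By (2) and Lemma 2, $|F||F'|\le q^3$. Thus both requests are safe with probability at most $1/q$.

If $N$ is the number of safe requests, then $N\le1+\binom N2$, and so

$$\mathbb E N\le1+\binom{2k}{2}\frac1q\le\frac54.$$

Adding the unsafe winners and request $2k+1$ gives at most $5/2$ core winners in expectation. The auxiliary bids and the entries of $\delta^z$ add at most $M/2$. ∎

### B. The Program LP(2) and MDCA

The program called LP(2) in [1] bounds by 1 the mass of each *closed neighborhood* of the conflict graph, on each channel and in each time slice. This can exclude feasible allocations, so it needs a separate argument.

**Theorem 2.** *For every $k\ge2$, there is an Area-model market with $k^{O(1)}$ rectangular requests on which every deterministic or universally truthful rounding of LP(2) has ratio at most $3/k$. In particular, MDCA, as given by the pseudocode of [1, Algorithm 3], cannot be both bid monotone and a constant-factor approximation.*

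*Proof.* Take the market of Theorem 1 and turn time into the horizontal axis. Each request becomes a rectangle whose horizontal extent is its old interval. The core requests share one horizontal strip. Every other request has its own strip, separated from the rest.

For each old time slice, add a *dummy* request: a thin vertical rectangle inside that slice that crosses all strips. Each license area is the union of the rectangles of the previously eligible requests, so dummies are eligible nowhere. All requests now ask for the whole auction period. There is a single time slice, and the slice variables of LP(2) equal the $x_{ij}$.

Dummies have mass zero. The neighborhood constraint of a dummy is the constraint of its old time slice. That of a core request bounds the total core mass on the channel by 1, which the old constraints imply. That of any other request is trivial. So LP(2) on the new market is (LP) on the old one.

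The core requests still conflict pairwise, so the bound $3M$ of Theorem 1 applies unchanged. Putting $k$ core requests on distinct channels has efficiency at least $kM$, and it is feasible for the integer program of [1] as well. Finally, the pseudocode of MDCA assigns $i$ to $j$ only if $x_{ij}>0$ in its solution of LP(2), so it is a rounding. ∎

### C. Free Channel Choice and Coarse Bids

Theorem 1 suggests two ways out. A mechanism could take only its winners from the LP and choose their channels freely. It could also discretize the bids before solving the LP. In the Area model, neither helps.

Let $Y(b)$ be the set of requests with $y_i>0$ in some optimal solution of (LP). Fix $\varepsilon\in(0,\frac12)$, let $q$ be a sufficiently large prime, and put

$$C=\lceil500/\varepsilon^3\rceil,\quad r=Cq,\quad L=\lceil q^3r/\varepsilon^2\rceil,\quad \zeta=\varepsilon^2/100,\quad \Delta=\lceil q^{1/8}\rceil.$$

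Asymptotic notation in this subsection refers to $q\to\infty$ with $\varepsilon$ fixed.

**1) The core.** Let $U=\mathbb F_q^3$. By a *line* we mean an affine line with direction $(1,s,s^2)$ for some $s\in\mathbb F_q$. There are $q^3$ lines, and $q$ of them pass through each point. Two points are *compatible* if they lie on a common line.

Any three of these directions are linearly independent, so lines form no triangles. It follows that a set of pairwise compatible points lies on one line. Also, a point off a line is compatible with at most one point of that line.

The core has one channel and one request for each point. Two requests conflict unless their points are compatible. Thus $\kappa=q$.

Let $\omega(T)$ be the largest number of points of $T$ on a line. For a uniformly random set $T$ of size $r$ or $r+1$,

$$\mathbb E\,\omega(T)\le4+q\cdot q^3\binom{r+1}{5}q^{-10}\le5.\tag{3}$$

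A *profile* $p=(S,\ell)$ consists of an $r$-set $S\subseteq U$ and levels $\ell\in[L]^S$. Call $S$ *good* if each point of $U$ is compatible with at most $\Delta$ other points of $S$. A random $S$ fails to be good with probability at most $q^3C^\Delta/\Delta!=o(1)$. Call $p$ *regular* if $S$ is good and $\ell$ is not constant. A uniformly random profile is regular with probability $1-o(1)$.

**2) Choosing the supports.** For each regular profile, we let every $v\in S$ *pick* 12 lines through $v$ that contain no other point of $S$.

A *table* for $S$ is a family of functions $Z^v:[L]^{S\setminus\{v\}}\to2^U$, one for each $v\in S$. It defines

$$Z(\ell)=\bigcap_{v\in S}Z^v(\ell_{-v}).$$

A line is *heavy* for a set $Z$ if it contains more than $\varepsilon q$ points of $Z$. A table *exposes* a regular profile $(S,\ell)$ if $|Z(\ell)|\le\zeta q^2$ and one of that profile's picked lines is heavy for $Z(\ell)$.

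**Lemma 3.** *The lines can be picked so that the following hold.*

- *(a) In each regular profile, every point outside $S$ lies on at most three picked lines.*
- *(b) In each regular profile and for every line $\lambda$, at most $\sqrt q$ points of $\lambda\setminus S$ lie on picked lines other than $\lambda$.*
- *(c) For each good $S$, every table exposes at most $2\varepsilon L^r$ profiles $(S,\ell)$.*

*Proof.* Fix a regular profile. Each $v\in S$ has at least $q-\Delta\ge q/2$ permitted lines. Let it pick 12 of them uniformly, independently of the other points. Any given line is then picked with probability at most $24/q$.

A point outside $S$ is compatible with at most $\Delta$ points of $S$. So (a) fails with probability at most $q^3(24\Delta/q)^4=o(1)$.

For (b), only points $v\in S\setminus\lambda$ contribute, and each has at most one line that meets $\lambda$. The count is therefore at most a sum of independent indicators with total mean at most $24C$. With $t=\lceil\sqrt q\rceil$, condition (b) fails with probability at most $q^3(24C)^t/t!=o(1)$.

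Condition on (a) and (b). Any given line is now picked with probability at most $48/q$. Make these conditioned choices independently for all regular profiles.

Suppose $|Z|\le\zeta q^2$, and put $t'=\lceil\varepsilon q/50\rceil$. If there were $t'$ heavy lines, they would contain more than

$$t'\varepsilon q-\binom{t'}2\ge \frac{t'\varepsilon q}{2}\ge\zeta q^2$$

points of $Z$. So fewer than $\varepsilon q/50$ lines are heavy, and one of them is picked with probability at most $\varepsilon$.

For a fixed good $S$ and a fixed table, the exposure events are thus independent and have probability at most $\varepsilon$ each. By Hoeffding's inequality, more than $2\varepsilon L^r$ of them occur with probability at most $e^{-2\varepsilon^2L^r}$. There are $2^{q^3rL^{r-1}}\le2^{\varepsilon^2L^r}$ tables. A union bound gives suitable picks for $S$, and we choose them separately for each good $S$. ∎

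**3) Steering to these supports.** For a regular profile $p=(S,\ell)$, let $\beta^p\in\mathbb R^S$ be the vector $(2^{\ell_v})_{v\in S}$ minus its mean. For a small rational $\eta>0$, give each line picked by $v$ the weight $(1/r+\eta\beta^p_v)/12$. These weights are positive and sum to 1. Let $x^p\in X$ be the resulting convex combination of lines.

For regular profiles $p=(S,\ell)$ and $p'=(S',\ell')$, define

$$g(p,p')=\sum_{v\in S}2^{\ell_v}x^{p'}_v-\frac\eta2\|\beta^{p'}\|^2 .$$

We claim that, for small $\eta$, $g(p,p)>g(p,p')$ whenever $p'\ne p$.

- If $S'=S$, the difference equals $\frac\eta2\|\beta^p-\beta^{p'}\|^2$. If it were zero, $2^{\ell_v}-2^{\ell'_v}$ would be the same nonzero number for all $v$. A nonzero difference of two powers of two determines both powers, so $\ell$ would be constant. This contradicts regularity.
- If $S'\ne S$, first take $\eta=0$. Then $x^{p'}_v=1/r$ on $S'$, and $x^{p'}_v\le1/(4r)$ off $S'$ by (a). Since $S\setminus S'\ne\emptyset$, the difference is positive. By continuity it stays positive for small $\eta$.

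Fix such an $\eta$. For an integer $J$ and any profile $p$, put $\delta^p_v=2^{J+\ell_v}-1$ on $S$ and $\delta^p_v=0$ elsewhere. For regular $p$, let $c_p$ be an integer nearest to $-2^{J-1}\eta\|\beta^p\|^2$. As $J\to\infty$,

$$2^{-J}\big(\delta^p\cdot x^{p'}+c_{p'}\big)\to g(p,p').$$

Fix $J$ so large that, for each regular $p$, the quantity $\delta^p\cdot x^{p'}+c_{p'}$ is uniquely maximized at $p'=p$.

Let $Q$ consist of a probability vector $\nu$ on the regular profiles together with the coordinates $\bar x=\sum_p\nu_px^p$. For each point $v$, use a probe with clique $\{v\}$ and coordinate $\bar x_v$. If $x\le\bar x$ and $\mu(x)=q$, then $x=\bar x$, so $(*)$ holds.

Apply Lemma 1 with coefficient $c_p$ on $\nu_p$ and zero on $\bar x$. For regular $p$, every optimal solution at core bids $M+\delta^p$ has core part $x^p$. Choose the integer $M$ so large that the auxiliary bids and the entries of $\delta^p$ sum to at most $\varepsilon M$, for every profile $p$.

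**4) Making all bids powers of two.** Replace each core request by $M$ copies, and each auxiliary request with bid $t$ by $t$ copies. Copies inherit eligibility and conflicts. Copies of the same request do not conflict with each other.

Let $\rho$ select one copy $\rho(v)$ of each point $v$. In the bid vector $b^{p,\rho}$, the copy $\rho(v)$ bids $2^{J+\ell_v}$ for each $v\in S$, and everyone else bids 1. The copies of a request together bid what the request bid before.

Duplicating a solution of the old LP gives a solution of the new LP with the same value. Conversely, take an optimal new solution and keep one copy of each request, chosen with probability proportional to its bid. The result is feasible for the old LP, and its expected value is the new optimum. Hence the two optima are equal, and every such choice of copies is optimal for the old LP.

It follows that, for regular $p$, a copy of $v$ belongs to $Y(b^{p,\rho})$ only if $v$ lies on a picked line.

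To realize the market, give each request a private square and each conflicting pair a shared square, with all squares disjoint. A request's area is the union of its squares. A license area is the union of the areas of the eligible requests. All time intervals are equal.

**Theorem 3.** *For every $\varepsilon\in(0,\frac12)$, there are an Area-model market with possibly disconnected areas, a number $V$, and a distribution over bid vectors whose entries are powers of two, such that:*

1. *$V\le\mathrm{OPT}(b)\le\Phi(b)\le(1+\varepsilon)V$ for every bid vector drawn;*
2. *for every monotone rule, rounding or not, the winners that lie in $Y(b)$ have expected total bid at most $6\varepsilon V$.*

*Proof.* Take $V=qM$, and draw $p$ and $\rho$ uniformly and independently. All copies of the points on one line can be served together, and the core mass in the old LP is at most $q$. This gives part 1.

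Fix a monotone rule and, for now, fix $\rho$. Define

$$W(S,\ell)=\{v\notin S:\ \rho(v)\text{ wins at }b^{(S,\ell),\rho}\},$$

$$Z^v(S,\ell_{-v})=\bigcup_{\ell_v\in[L]}W(S,\ell),\qquad Z(S,\ell)=\bigcap_{v\in S}Z^v(S,\ell_{-v}).$$

For each $S$ this is a table, and $W(S,\ell)\subseteq Z(S,\ell)\subseteq U\setminus S$.

*Step 1: $Z$ is usually small.* Let $T$ be an $(r+1)$-set with levels $\ell$. Call $v\in T$ *marked* if $v\in Z(T\setminus\{v\},\ell_{-v})$. Suppose that $v$ and $v'$ are both marked, and keep the levels of the other points of $T$ fixed.

Since $v$ is marked, there is a level $t'$ for $v'$ at which $\rho(v)$ wins with bid 1. Likewise, there is a level $t$ for $v$ at which $\rho(v')$ wins with bid 1. Now give $v$ level $t$ and $v'$ level $t'$. By monotonicity, both copies win. They are eligible only for the core channel, so $v$ and $v'$ are compatible.

Hence at most $\omega(T)$ points of $T$ are marked. For uniformly random $T$ and $\ell$, and a uniformly random $v\in T$, inequality (3) gives

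$$\frac{\mathbb E|Z(S,\ell)|}{q^3-r}=\Pr[v\text{ is marked}]\le\frac5{r+1}.$$

So $\mathbb E|Z(S,\ell)|\le5q^2/C$. By Markov's inequality, $|Z(S,\ell)|>\zeta q^2$ with probability at most $\varepsilon$.

*Step 2: few selected winners lie in the support.* Let $R(p)$ be the union of the picked lines if $p$ is regular, and let $R(p)=U$ otherwise. By Step 1 and Lemma 3(c), except with probability $3\varepsilon+o(1)$, the profile is regular, has $|Z|\le\zeta q^2$, and is not exposed.

The set $W(p)$ always lies on one line $\lambda$, so it has at most $q$ points. Outside the exceptional event there are two cases.

- If $\lambda$ is picked, it is not heavy, so $|W(p)|\le\varepsilon q$.
- If $\lambda$ is not picked, Lemma 3(b) gives $|W(p)\cap R(p)|\le\sqrt q\le\varepsilon q$.

Therefore $\mathbb E_p|W(p)\cap R(p)|\le5\varepsilon q$.

*Step 3: averaging over $\rho$.* The bid vector depends on $\rho$ only through its values on $S$. Given those values, $\rho(v)$ is a uniformly random copy of $v$ for each $v\notin S$. So the expected number of winning copies of points in $R(p)\setminus S$ is

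$$M\cdot\mathbb E_{p,\rho}|W(p)\cap R(p)|\le5\varepsilon qM.$$

All these copies bid 1. Winning copies of points in $S$ lie on one line, so by (3) there are at most $5M$ of them in expectation. The raised bids and the auxiliary requests add at most $\varepsilon M$. The total is at most $5\varepsilon qM+6M\le6\varepsilon V$. ∎

Suppose a mechanism serves every request with probability at least $\theta y_i$, where $y$ comes from an optimal LP solution. It then collects at least $\theta\Phi(b)$ from $Y(b)$. By Theorem 3, no universally truthful mechanism achieves this in all Area-model markets for any constant $\theta>0$. Truthfulness in expectation achieves $\theta=1-1/e$, as recalled in Section II-B.

### D. A Monotone Rounding with Ratio $1/n$

Even a single winner must be chosen with care, because raising one bid can bring a higher bidder into the support. We rank requests by their VCG utility in the LP. Let $\Phi_{-i}(b)$ be the value of (LP) with $b_i$ replaced by zero. We assume that some request is eligible for some channel.

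**Algorithm 1 (one-winner rounding).**

1. Call $i$ a *candidate* if $i\in Y(b)$ and $b_i\ge\Phi(b)/n$.
2. Choose the candidate with the smallest $\Phi_{-i}(b)$, breaking ties by index.
3. Assign it to a channel $j$ with $x_{ij}>0$ in some optimal solution.

**Theorem 4.** *In every market, Algorithm 1 is a bid-monotone rounding with efficiency at least $\Phi(b)/n$.*

*Proof.* In an optimal solution, some $i$ has $b_iy_i\ge\Phi(b)/n$. So a candidate exists, and the efficiency bound follows.

Suppose $i$ wins at $b$ and raises its bid by $t>0$, giving $b'$. Let $x$ be optimal at $b$ with $y_i>0$. Then

$$\Phi(b)<\Phi(b)+ty_i\le\Phi(b')\le\Phi(b)+t.$$

The lower bound shows that $i\in Y(b')$. The upper bound shows that $b_i'\ge\Phi(b')/n$. So $i$ remains a candidate, and $\Phi_{-i}$ is unchanged.

Let $l$ be another candidate at $b'$. If $l$ was a candidate at $b$, then $\Phi_{-l}$ has not decreased, so $l$ still ranks behind $i$. Otherwise, since $b_l\ge\Phi(b')/n>\Phi(b)/n$, we must have $l\notin Y(b)$. Then $x$ gives $l$ no mass, and

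$$\Phi_{-l}(b')\ge\Phi(b)+ty_i>\Phi_{-i}(b').$$

In both cases $i$ is preferred to $l$. ∎

In the market of Theorem 1 with $M$ large enough, every candidate is a core request, so Algorithm 1 earns at least $M$. On those bid vectors, no monotone rounding averages more than three times as much.

## V. Literature Reviews

LP rounding has mainly led to randomized notions of truthfulness. Archer et al. [7] used it for single-parameter combinatorial auctions, with truthfulness in expectation and with high probability. Lavi and Swamy [2] gave the general decomposition method, which Hoefer, Kesselheim and Vöcking [8] applied to secondary spectrum markets. Theorem 3 shows that, in general, the winning probabilities of this method cannot be reproduced by a universally truthful mechanism, even up to a constant factor.

Stronger truthfulness has been obtained by other means. Hoefer and Kesselheim [9] use random sampling. Chekuri and Gamzu [10] iterate a single-resource algorithm, which gives a deterministic truthful ratio of $1/2$ when each channel can be optimized exactly. That mechanism and exact VCG both apply to the market of Theorem 1, so both must leave the LP support.

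The closest negative result is that of Minooei and Swamy [3, Appendix B]. For vertex cover with multi-parameter agents, they show that a rounding which keeps all entries of at least $1/2$ and discards all zeros violates weak monotonicity. Our bounds hold for single-parameter buyers, allow any selection from the support, and rule out every constant ratio. Dobzinski and Dughmi [11] separate truthfulness in expectation from universal truthfulness in a multi-parameter setting, through communication complexity. Chawla, Immorlica and Lucier [12] and Suksompong [13] prove query lower bounds for black-box transformations. Our mechanisms know the whole market and have unlimited computation, but they are tied to the LP optimum.

Several ingredients of the proofs are borrowed. That simple relaxations can encode arbitrary linear programs is due to Průša and Werner [14], and Lemma 1 is a version of this idea for channel allocation. Hat puzzles were connected to auction derandomization by Aggarwal et al. [15]. Our tables are cylinder intersections in the sense of Babai, Nisan and Szegedy [16]. The triangle-free line system in Section IV-C is the one underlying Wenger's graphs [17].

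## VI. Conclusion

Rounding the channel allocation LP gives ratio $1-1/e$ with truthfulness in expectation. With deterministic or universal truthfulness, the best ratio of a rounding in the Point model is $n^{-\Theta(1)}$. In the Area model, a constant ratio remains impossible even with free channel choice and bids that are powers of two.

Three questions remain. The first is the exact exponent between Theorems 1 and 4. The second is whether Theorem 3 has an analogue in the Point model. The third is whether a deterministic polynomial-time mechanism that leaves the LP support can reach $1-1/e$ in the Point model.
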